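# A Short Proof of Asymptotic Normality in Functional Direct Binomial Regression for Right-Censored Competing Risks Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference in the functional direct binomial model of Zheng et al. (2026) rests on a normal limit for a quadratic form in the estimation error. The limit is delicate because the number of parameters diverges and the censoring weights are estimated. This article derives it from three short lemmas, with no martingale central limit theorem and no influence-function expansion of the score. The argument gives the limit law for the original estimator and weight matrix, over the original range $p_n=o(n^{1/4})$ of truncation levels. It also shows that the statement needs a correction. Under our regularity conditions, the stated centering and scaling are valid once the middle matrix of the sandwich is taken to be the variance of the weighted score. For the matrix as printed, they are valid exactly when two trace conditions hold, and an example shows that these can fail.

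*Key words:* Censoring; Competing Risks; Diverging Dimension; Functional Covariate; Lindeberg Method.

## 1 Introduction

This paper concerns the large-sample theory of regression for a cumulative incidence function (CIF) when one of the predictors is a curve. Motivated by continuous glucose monitoring, Zheng et al. (2026) extended the direct binomial model (Scheike et al., 2008) to such predictors. They retain $p_n$ basis scores and solve an estimating equation with inverse probability of censoring weighting (IPCW). Their main result, Theorem 3.1, asserts that a standardized quadratic form in the estimation error is asymptotically normal.

Quadratic forms of growing dimension have been studied by martingale methods (Portnoy, 1988; Peng and Schick, 2018) and by Gaussian comparison (Bentkus, 2003; Pouzo, 2014; Xu et al., 2014). The closest predecessor of the theorem is Theorem 4.1 of Müller and Stadtmüller (2005), which treats uncensored responses through a martingale central limit theorem and moment conditions on four-fold and eight-fold sums. Under censoring, the Kaplan–Meier weights make the summands of the score dependent. Their effect is well understood in fixed dimension (Blanche et al., 2023; Overgaard, 2024). Zheng et al. (2026) account for it by building the Kaplan–Meier influence function into their weight matrix.

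We show that less is needed, for three reasons. First, after the covariates are standardized, one fourth moment controls the linearization of the score, and no sample information matrix has to be inverted. Second, estimating the weights moves the score by a vector of bounded length that, by tightness, stays near finitely many nonrandom vectors. Such a shift does not affect the limit, so it never has to be computed. Third, a compactly supported test function of the standardized quadratic form has third derivatives bounded independently of the dimension. The replacement argument of Lindeberg (1922) therefore applies in its most basic form.

Two qualifications apply. Assumptions A.1–A.5 of Zheng et al. (2026), and their proof, are in a supplement that was not available to us. We state our own assumptions in full, basing them on the conditions announced in their main text and on those of Müller and Stadtmüller (2005), but we cannot certify that the two lists coincide. Moreover, under these assumptions the theorem is not always true with the weight matrix as printed. We determine exactly when it is, and we prove the stated conclusion in all cases for a corrected matrix.

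Section 2 recalls the model and the estimator, and Section 3 states the results. Section 4 gives two extensions, Section 5 the counterexample, and Section 6 some closing comments. The Appendix contains the assumptions and the complete proof.

## 2 Model and Estimation

### 2.1 The Functional Direct Binomial Model

Write $T$ for the event time, $D$ for its cause, $Z\in\mathbb R^L$ for the scalar covariates and $X\in\mathcal L^2[0,1]$ for the functional covariate. Fix a horizon $t_0$ and put $Y=\mathbf 1(T\le t_0,D=1)$. Let $\varepsilon_1,\varepsilon_2,\dots$ be the coordinates of $X-\mathbb EX$ in an orthonormal basis $\{\rho_j\}$. For a given inverse link $g$, the model for the CIF is
$$
\mathbb E(Y\mid Z,X)=g\Big(\theta_0+\theta^\top Z+\sum_{j\ge1}\beta_j\varepsilon_j\Big).\tag{1}
$$
Keeping $p_n$ scores leaves $d=p_n+L+1$ parameters. Set
$$
V=(1,Z^\top,\varepsilon_1,\dots,\varepsilon_{p_n})^\top,\qquad
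\gamma=(\theta_0,\theta^\top,\beta_1,\dots,\beta_{p_n})^\top,
$$
and let $\eta=V^\top\gamma$, $\mu=g(\eta)$ and $h=g'/\{g(1-g)\}$.

### 2.2 Estimation

Let $C$ be the censoring time, $G(t)=\mathbb P(C>t)$, and $\hat G$ the Kaplan–Meier estimator of $G$ from $n$ independent and identically distributed (i.i.d.) subjects. Put $\tau=T\wedge C\wedge t_0$ and $w=\mathbf 1(T\wedge t_0\le C)$, so that $Y$ is observed when $w=1$. The true and estimated weights are
$$
\omega_i=w_i/G(\tau_i-),\qquad \hat\omega_i=w_i/\hat G(\tau_i-).
$$
The estimator $\hat\gamma$ of Zheng et al. (2026) solves
$$
\sum_{i=1}^n\hat\omega_i\,\{Y_i-g(V_i^\top\hat\gamma)\}\,h(V_i^\top\hat\gamma)\,V_i=0.\tag{2}
$$

## 3 Asymptotic Properties

The results below hold under Assumptions C.1–C.4 of Appendix A.1.

### 3.1 The Limit Theorem

For a $d\times d$ matrix $W$, let $Q(W)=n(\hat\gamma-\gamma)^\top W(\hat\gamma-\gamma)$. Define
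$$
I=\mathbb E\{g'(\eta)h(\eta)VV^\top\},\quad
\Gamma=\mathbb E\{\omega^2g'(\eta)h(\eta)VV^\top\},\quad
\Sigma=\operatorname{Var}\{\omega(Y-\mu)h(\eta)V\}.
$$
Let $\Theta_*=I\Sigma^{-1}I$, and let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Gamma^{-1}\Sigma$.

The weight matrix of Zheng et al. (2026) is $\Theta=I_0\Gamma_0^{-1}I_0$, where
$$
I_0=\mathbb E\{\omega^\dagger g'(\eta)h(\eta)VV^\top\},\qquad
\Gamma_0=\mathbb E\{(\omega^\dagger)^2g'(\eta)h(\eta)VV^\top\}.
$$
Here $\omega^\dagger=w/G^\dagger(\tau-)$ and $G^\dagger=G^2/(G-\bar\varphi)$, with $\bar\varphi$ the sample mean of the influence function $\varphi$ of $\hat G$. We take left limits as in (2), which is immaterial when $G$ is continuous. Since $\bar\varphi$ is random, these expectations may either hold it fixed or integrate it out. The proof covers both readings.

**Theorem 3.1.** *Under Assumptions C.1–C.4, equation (2) has, with probability tending to one, a solution $\hat\gamma$ with $Q(I)=O_p(d)$. Every such sequence of solutions satisfies*
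$$
\frac{Q(\Theta_*)-(p_n+L+1)}{\sqrt{2(p_n+L+1)}}\xrightarrow{d}N(0,1)\tag{3}
$$
*and*
$$
\frac{Q(\Theta)-\sum_k\lambda_k}{\sqrt{2\sum_k\lambda_k^2}}\xrightarrow{d}N(0,1).\tag{4}
$$
*If the solution is unique, or if $\log g$ and $\log(1-g)$ are concave, then $\hat\gamma$ may be any solution of (2).*

The concavity condition holds for the logit, probit and complementary log–log links.

### 3.2 The Original Normalization

Applying the convergence of types theorem to (4) gives the exact scope of the statement in Zheng et al. (2026).

**Corollary 3.2.** *Under Assumptions C.1–C.4,*
$$
\frac{Q(\Theta)-(p_n+L+1)}{\sqrt{2(p_n+L+1)}}\xrightarrow{d}N(0,1)\tag{5}
$$
*if and only if $\sum_k\lambda_k=d+o(\sqrt d)$ and $\sum_k\lambda_k^2=d+o(d)$. In particular, (5) holds whenever $\Gamma$ equals the variance $\Sigma$ of the weighted score.*

**Remark 1.** Suppose that $\mathbb E(Y\mid V)=\mu$, and let $e_y=\mathbb E\{1/G(T\wedge t_0-)\mid Y=y,V\}$. Conditioning on $(Y,V)$ gives
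$$
\begin{aligned}
\Gamma&=\mathbb E\big[\{\mu e_1+(1-\mu)e_0\}\,g'(\eta)h(\eta)VV^\top\big],\\
\Sigma&=\mathbb E\big[\{(1-\mu)e_1+\mu e_0\}\,g'(\eta)h(\eta)VV^\top\big].
\end{aligned}\tag{6}
$$
Without censoring, $e_0=e_1=1$, and (5) is the limit of Müller and Stadtmüller (2005) for binary responses. With censoring, the weight depends on the outcome, so $(Y-\mu)^2$ cannot in general be replaced by $\mu(1-\mu)$ inside the variance.

## 4 Further Extensions

### 4.1 The functional coefficient

Let $\beta=(\beta_1,\dots,\beta_{p_n})^\top$, and let $\Omega$ be the corresponding diagonal block of $\Theta_*^{-1}$. The same proof gives the counterpart of Theorem 3.2 of Zheng et al. (2026), with no further assumption.

**Corollary 4.1.** *Under Assumptions C.1–C.4,*
$$
\frac{n(\hat\beta-\beta)^\top\Omega^{-1}(\hat\beta-\beta)-p_n}{\sqrt{2p_n}}\xrightarrow{d}N(0,1).
$$

### 4.2 Several functional covariates

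The proof uses $V$ only through Assumptions C.1–C.4. Theorem 3.1 therefore also holds when $V$ stacks the scores of several curves, with $p_n$ the total number of scores retained.

## 5 A Counterexample

Take the logit link, $L=0$ and $t_0=3$. Let $\varepsilon_j=\pm j^{-2}$ with independent fair signs, and let $X$, $(T,D)$ and $C$ be independent. With probability $1/4$, a subject fails from cause 1 at a time uniform on $(0,1)$. Otherwise the subject fails from cause 2 at a time uniform on $(4,5)$. Let $C$ be uniform on $(1,2)\cup(5,6)$.

Model (1) holds with all $\beta_j=0$ and $\mu=1/4$, so there is no truncation error. Also $G(t_0)=1/2$, $I=\frac3{16}\mathbb E(VV^\top)$ and $V^\top I^{-1}V=16d/3$. Assumptions C.1–C.4 thus hold for every $p_n\to\infty$ with $p_n=o(n^{1/4})$.

Here $e_1=1$ and $e_0=2$, so (6) gives $\Gamma=\frac74I$ and $\Sigma=\frac54I$. Every $\lambda_k$ equals $5/7$, and (4) yields
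$$
Q(\Theta)=\tfrac57d+O_p(\sqrt d).
$$
The left side of (5) therefore tends to $-\infty$ in probability. Any set of assumptions implying (5) must exclude this model, although its covariates are bounded, its censoring is independent and its weights are at most 2.

## 6 Discussion

The limit law comes from a linearization, a compactness argument and a Gaussian replacement. The influence function of $\hat G$ plays no part in (3). It enters the proof of (4) only to show that the adjustment $G^\dagger$ changes the quadratic form by $o_p(1)$. What matters is the squared residual in $\Sigma$, which also appears in the sandwich formulas for fixed dimension (Blanche et al., 2023; Overgaard, 2024).

Estimation of $G$ is negligible here because $d\to\infty$. For a fixed set of coefficients it generally changes the asymptotic variance, as those two papers show. We have not treated inference for such coefficients, or plug-in estimation of $\Theta_*$.

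## Appendix

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_\infty$ for the supremum norm on $[0,t_0]$, and $\preceq$ for the positive semidefinite order. The constants $M$ and $c$ do not depend on $n$, and $c$ may change from line to line.

### A.1 Assumptions

**Assumption C.1 (link).** The function $g:\mathbb R\to(0,1)$ is twice continuously differentiable. Almost surely, $|g'|$, $|g''|$, $|h|$ and $|h'|$ are at most $M$ on $[\eta-1,\eta+1]$.

**Assumption C.2 (design).** The dimension $d$ tends to infinity, $I$ is nonsingular, $\mathbb E(VV^\top)\preceq MI$, and $\kappa:=\mathbb E\{(V^\top I^{-1}V)^2\}=o(n/d^2)$.

**Assumption C.3 (censoring).** The time $C$ is independent of $(T,D,Z,X)$, and $G(t_0)\ge c_G>0$. The process $\sqrt n(\hat G-G)$ converges weakly in $\|\cdot\|_\infty$ to a tight limit, and $\varphi$ is bounded with mean zero.

**Assumption C.4 (truncation).** The bias $b=\mathbb E(Y\mid V)-\mu$ satisfies $n\mathbb Eb^2=o(\sqrt d)$.

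To compare these with conditions (M1)–(M4) of Müller and Stadtmüller (2005), consider a twice continuously differentiable $g$ that maps onto $(0,1)$ with $g'>0$. Their lower bound on the variance $\mu(1-\mu)$ in (M1) then means that $\eta$ is bounded. In that case C.1 and the matrix inequality in C.2 are automatic, and the bound on $\kappa$ is their (M3). When $\kappa=O(d^2)$, this bound reads $p_n=o(n^{1/4})$. Their (M4) is not needed, and the eigenvalues of $I$ may tend to zero at any rate. For the logit link, C.1 also holds with unbounded $\eta$.

The second sentence of C.3 is the classical limit theorem for the Kaplan–Meier estimator. It holds whenever $\mathbb P(T>t_0)>0$ and $\mathbb P(T=C)=0$ (Breslow and Crowley, 1974; van der Vaart and Wellner, 1996, Section 3.9).

Assumption C.4 quantifies the requirement in Zheng et al. (2026) that the truncation remainder be negligible. It is vacuous if the truncated model is taken as exact, as in Müller and Stadtmüller (2005). Under (1) and C.1, it holds if $\mathbb E(\sum_{j>p_n}\beta_j\varepsilon_j)^2=o(\sqrt d/n)$.

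### A.2 Preliminaries

Replacing $(V,\gamma)$ by $(I^{-1/2}V,I^{1/2}\gamma)$ changes neither the quadratic forms in Theorem 3.1 nor the $\lambda_k$. We may thus assume that $I$ is the identity matrix $\mathrm{Id}$, so that $\kappa=\mathbb E|V|^4$. Taking the trace of $I$ gives $d\le M^2\sqrt\kappa$, whence $d^4=o(n)$. By the Cauchy–Schwarz inequality, for any scalar random variable $U$,
$$
|\mathbb E(UV)|^2\le M\,\mathbb EU^2,\qquad
\mathbb E(|b||V|^2)\le(\kappa\,\mathbb Eb^2)^{1/2}=o(d^{-1/2}).\tag{A.1}
$$

By C.3, $0\le\omega\le1/c_G$ and $\mathbb E(\omega\mid Y,V)=1$. Hence $\mathbb E(\omega^2\mid Y,V)\ge1$ and $\mathrm{Id}\preceq\Gamma\preceq\mathrm{Id}/c_G$.

Put $\xi=\omega(Y-\mu)h(\eta)V$, a bounded multiple of $V$ with variance $\Sigma$. Since $\mathbb E\xi=\mathbb E\{b\,h(\eta)V\}$ and $\mathbb E\{(Y-\mu)^2\mid V\}=\mu(1-\mu)+(1-2\mu)b$, the bounds (A.1) give
$$
n|\mathbb E\xi|^2=o(\sqrt d),\qquad \{1-o(1)\}\,\mathrm{Id}\preceq\Sigma\preceq c\,\mathrm{Id}.\tag{A.2}
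$$

The estimated weights satisfy
$$
\hat\omega_i=\omega_i\{1+n^{-1/2}H_n(\tau_i)\},\qquad H_n(t)=\sqrt n\{G(t-)/\hat G(t-)-1\}.\tag{A.3}
$$
By C.3, $H_n(t)=-\sqrt n(\hat G-G)(t-)/G(t-)+o_p(1)$ uniformly in $t\le t_0$. So $H_n$ has a tight weak limit, and $\|H_n\|_\infty=O_p(1)$.

Finally, let $\psi_i(x)=\{Y_i-g(\eta_i+x)\}h(\eta_i+x)$, and define
$$
\Psi(a)=\frac1{\sqrt n}\sum_i\hat\omega_i\,\psi_i\Big(\frac{V_i^\top a}{\sqrt n}\Big)V_i,\qquad
S=\frac1{\sqrt n}\sum_i(\xi_i-\mathbb E\xi).
$$
Equation (2) says that $\Psi(\hat a)=0$ for $\hat a=\sqrt n(\hat\gamma-\gamma)$. Note that $\mathbb E|S|^2\le cd$. The three lemmas below replace $\hat a$ by $\Psi(0)$, then $\Psi(0)$ by $S$, and then $S$ by a Gaussian vector.

### A.3 Linearization of the Score

We split the increment of the score into its mean and its fluctuation, as is usual for M-estimators of increasing dimension (He and Shao, 2000). For the fluctuation we use the standard maximal inequality for Lipschitz classes (van der Vaart and Wellner, 1996, Theorems 2.7.11 and 2.14.2). Let $O_1,\dots,O_n$ be i.i.d., and let $z$ range over a set in $\mathbb R^k$ that contains $0$ and lies in $\{|z|\le2\}$. If $f_0=0$ and $|f_z(o)-f_{z'}(o)|\le A(o)|z-z'|$, then, with a universal constant $c$,
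$$
\mathbb E\sup_z\Big|\frac1{\sqrt n}\sum_i\{f_z(O_i)-\mathbb Ef_z(O_i)\}\Big|\le c\,\{k\,\mathbb EA(O_1)^2\}^{1/2}.\tag{A.4}
$$

**Lemma A.1.** *For each fixed $K>0$, $\ \sup_{|a|\le K\sqrt d}|\Psi(a)-\Psi(0)+a|=o_p(1)$.*

*Proof.* Put $x_i=V_i^\top a/\sqrt n$, so that $|x_i|\le\bar x_i:=K\sqrt{d/n}\,|V_i|$. By C.2,
$$
n\,\mathbb E\bar x^4=K^4d^2\kappa/n\to0.
$$
Thus $\max_i\bar x_i\le1$ with probability tending to one. Within this proof we may therefore redefine $\psi_i$ to be constant on each of $(-\infty,-1]$ and $[1,\infty)$. By C.1, it is then $c$-Lipschitz on $\mathbb R$.

Let $\Delta(a)=n^{-1/2}\sum_i\omega_i\{\psi_i(x_i)-\psi_i(0)\}V_i$. By (A.3),
$$
|\Psi(a)-\Psi(0)-\Delta(a)|\le\frac{c\|H_n\|_\infty}{n}\sum_i\bar x_i|V_i|=O_p\big(\sqrt{d\kappa/n}\big)=o_p(1).
$$

For the mean of $\Delta(a)$, note that when $|x|\le1$,
$$
\begin{aligned}
\mathbb E\{\psi(x)-\psi(0)\mid V\}
&=-\{g(\eta+x)-g(\eta)\}h(\eta+x)+b\{h(\eta+x)-h(\eta)\}\\
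&=-g'(\eta)h(\eta)x+O(x^2)+O(|bx|).
\end{aligned}
$$
The last expression is also valid for $|x|>1$, since the left side and the linear term are then both $O(x^2)$. As $I=\mathrm{Id}$, (A.1) gives
$$
|\mathbb E\Delta(a)+a|\le c(n\,\mathbb E\bar x^4)^{1/2}+c\sqrt d\;\mathbb E(|b||V|^2)\to0.
$$

For the fluctuation, apply (A.4) to $f_z=\omega\{\psi(x)-\psi(0)\}v^\top V$, where $z=(a/(K\sqrt d),v)$ and $|v|\le1$. We may take $k=2d$ and $A=c\bar x|V|$, so
$$
\mathbb E\sup_a|\Delta(a)-\mathbb E\Delta(a)|\le c\,(d^2\kappa/n)^{1/2}\to0.\qquad\square
$$

### A.4 Removal of the Estimated Weights

In specification testing, it is familiar that estimating finitely many nuisance parameters does not affect a standardized quadratic form of growing dimension (Hong and White, 1995). Tightness extends this to $\hat G$. From now on, $B$ denotes a nonrandom positive semidefinite $d\times d$ matrix with $\|B\|\le c$.

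**Lemma A.2.** *The vector $R=\Psi(0)-S$ satisfies $|R|^2=o_p(\sqrt d)$ and $S^\top BR=o_p(\sqrt d)$.*

*Proof.* By (A.3), $R=\sqrt n\,\mathbb E\xi+J(H_n)$, where $J(f)=n^{-1}\sum_if(\tau_i)\xi_i$. For any nonrandom vector $y$,
$$
\mathbb E(S^\top By)^2=y^\top B\Sigma By\le c|y|^2.\tag{A.5}
$$
Together with (A.2), this disposes of the term $\sqrt n\,\mathbb E\xi$.

Let $\Lambda=\|n^{-1}\sum_iV_iV_i^\top\|^{1/2}$. Bounding the centered matrix in Frobenius norm gives $\mathbb E\Lambda^2\le M+\sqrt{\kappa/n}\le c$. The Cauchy–Schwarz inequality, applied to $v^\top J(f)$ for unit vectors $v$, gives
$$
|J(f)|\le c\Lambda\|f\|_\infty\quad\text{for all }f.\tag{A.6}
$$
Hence $|J(H_n)|=O_p(1)$, which proves the first claim.

For a fixed bounded Borel function $f$, we have $|\mathbb EJ(f)|=O(1)$ and $\mathbb E|J(f)-\mathbb EJ(f)|^2=O(d/n)$. So (A.5) gives
$$
S^\top BJ(f)=O_p(1+d/\sqrt n)=O_p(1).
$$

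Now fix $\epsilon>0$. The weak limit of $H_n$ lies in some compact set with probability exceeding $1-\epsilon$. Cover this set by finitely many open balls of radius $\epsilon$, with centers $f_1,\dots,f_m$. By the portmanteau theorem, for large $n$ the process $H_n$ lies in their union with probability at least $1-\epsilon$. On that event, linearity of $J$ and (A.6) give
$$
|S^\top BJ(H_n)|\le\max_{j\le m}|S^\top BJ(f_j)|+c\,\epsilon\Lambda|S|.
$$
The maximum is $O_p(1)$, and $\mathbb E(\Lambda|S|)\le c\sqrt d$. Since $d\to\infty$, Markov's inequality yields, for every $\delta>0$,
$$
\limsup_n\mathbb P\{|S^\top BJ(H_n)|>\delta\sqrt d\}\le\epsilon+c\epsilon/\delta.
$$
Letting $\epsilon\to0$ proves the second claim. $\square$

### A.5 Gaussian Replacement

Results of the following kind are known (Xu et al., 2014; Peng and Schick, 2018). Compactly supported test functions give a direct proof.

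**Lemma A.3.** *Let $\nu_1,\dots,\nu_d$ be the eigenvalues of $B\Sigma$, and suppose that $s^2:=2\sum_k\nu_k^2\ge d/c$. Then $(S^\top BS-\sum_k\nu_k)/s\xrightarrow{d}N(0,1)$.*

*Proof.* By (A.2), $0\le\nu_k\le c$. Let $q(y)=(|y|^2-\sum_k\nu_k)/s$ and $F=f\circ q$, where $f$ is smooth with compact support. The third derivative of $F$ at $y$ in the direction $z$ is
$$
\frac{8(y^\top z)^3}{s^3}\,f'''(q(y))+\frac{12(y^\top z)|z|^2}{s^2}\,f''(q(y)).
$$
It vanishes unless $q(y)$ lies in the support of $f$, which forces $|y|\le cs$. It is therefore bounded by $c|z|^3$ for all $y$.

Put $\zeta_i=B^{1/2}(\xi_i-\mathbb E\xi)$. Let $N_1,\dots,N_n$ be i.i.d. centered Gaussian vectors with the same covariance as $\zeta_1$, independent of the data. In $B^{1/2}S=n^{-1/2}\sum_i\zeta_i$, replace $\zeta_i$ by $N_i$ one index at a time. At each step the Taylor terms of order at most two have equal expectations. Since $n^{-1/2}\sum_iN_i$ has the law of $N_1$,
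$$
|\mathbb EF(B^{1/2}S)-\mathbb EF(N_1)|\le\frac c{\sqrt n}\big(\mathbb E|\zeta_1|^3+\mathbb E|N_1|^3\big)\le c\sqrt{d\kappa/n}\to0.
$$
The second inequality follows from the Cauchy–Schwarz inequality, since $\mathbb E|N_1|^2=\mathbb E|\zeta_1|^2\le cd$ and $\mathbb E|N_1|^4\le3\mathbb E|\zeta_1|^4\le c\kappa$.

Finally, $q(N_1)$ has the law of $\sum_k\nu_k(U_k^2-1)/s$, with independent standard normal $U_k$. As $\max_k\nu_k/s\to0$, this tends to $N(0,1)$ by Lyapunov's theorem. Smooth compactly supported functions determine convergence to a probability law, so $q(B^{1/2}S)$ has the same limit. $\square$

### A.6 Proofs of Theorem 3.1 and Corollary 4.1

*Existence.* We use the classical boundary argument (Fahrmeir and Kaufmann, 1985). Lemmas A.2 and A.3 with $B=\mathrm{Id}$ give a constant $K$ such that $|\Psi(0)|\le K\sqrt d/2$ with probability tending to one. By Lemma A.1, with probability tending to one, $a^\top\Psi(a)<0$ on the whole sphere $|a|=K\sqrt d$. Now $\Psi$ is the gradient of
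$$
\ell(a)=\sum_i\hat\omega_i\big[Y_i\log g(\eta_i+x_i)+(1-Y_i)\log\{1-g(\eta_i+x_i)\}\big],\qquad x_i=V_i^\top a/\sqrt n.
$$
A maximizer of $\ell$ over the ball $|a|\le K\sqrt d$ is therefore an interior point, and hence a root with $Q(I)\le K^2d$. If $\log g$ and $\log(1-g)$ are concave, so is $\ell$. Its radial derivative then stays negative outside the ball, so every root lies inside.

*The limit law.* For any sequence of roots with $|\hat a|=O_p(\sqrt d)$, Lemma A.1 gives $|\hat a-S-R|=o_p(1)$. By Lemma A.2,
$$
\hat a^\top B\hat a=S^\top BS+o_p(\sqrt d).\tag{A.7}
$$
Taking $B=\Sigma^{-1}=\Theta_*$ in (A.7) and Lemma A.3 proves (3). For $B=\Gamma^{-1}$, the eigenvalues $\nu_k=\lambda_k$ are at least $c_G-o(1)$, so we obtain (4) with $\Gamma^{-1}$ in place of $\Theta$.

*The adjustment $G^\dagger$.* Write $\omega^\dagger=\omega(1-r)$, where $r=\bar\varphi(\tau-)/G(\tau-)$ is bounded. Conditionally on the subject appearing in $I_0$ and $\Gamma_0$, the quantity $\bar\varphi(\tau-)$ is an average of $n$ independent bounded terms. All of them are centered, except one if that subject belongs to the sample. Hence $\mathbb Er^2\le c/n$. Under either reading of $I_0$ and $\Gamma_0$,
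$$
\mathbb E\big(\|I_0-\mathrm{Id}\|+\|\Gamma_0-\Gamma\|\big)\le c\,\mathbb E(|r||V|^2)\le c\sqrt{\kappa/n}=o(1/d).
$$
Since $\Gamma\succeq\mathrm{Id}$, it follows that $\|\Theta-\Gamma^{-1}\|=o_p(1/d)$. Thus $Q(\Theta)=\hat a^\top\Gamma^{-1}\hat a+o_p(1)$, and (4) follows. $\square$

*Proof of Corollary 4.1.* Let $P$ be the $p_n\times d$ matrix with $P\gamma=\beta$ in the present coordinates, so that $\Omega=P\Sigma P^\top$. Take $B=P^\top\Omega^{-1}P$. Then $\Sigma^{1/2}B\Sigma^{1/2}$ is an orthogonal projection of rank $p_n$. Hence $\|B\|\le c$, and $B\Sigma$ has $p_n$ eigenvalues equal to one and the others zero. Apply (A.7) and Lemma A.3. $\square$
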